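# A Dichotomy for Partial and Guarded Evidence in Two-Variable Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference takes polynomial time on every Markov logic network with two logical variables. Evidence on binary relations makes some of these networks #P-hard, and the known remedies restrict the evidence, for example through its Boolean rank. We ask which networks need no such restriction, and prove a dichotomy. Fix a two-variable network with rational weight factors and arbitrary quantifiers, and declare each predicate latent, partially observed or fully observed. Assume that fully observed binary predicates occur in hard formulas and under quantifiers only as guards. Then computing the probability of evidence is either possible in polynomial time or #P-hard, and an algebraic condition separates the two cases. If no predicate is required to be fully observed, the assumption is void and the dichotomy extends to conditional probabilities. Under the Exponential Time Hypothesis, the dichotomy fails once the network may equate the cardinalities of predicates, although such networks are still domain-liftable.

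## 1 Introduction

A statistical relational model describes a large distribution by a few first-order formulas. When these have two logical variables, lifted inference computes unconditional probabilities in time polynomial in the number of objects [1, 2]. Such models are called *domain-liftable*. The guarantee does not extend to three variables [3].

Applications also require evidence. Van den Broeck and Davis [4] showed that unary evidence preserves tractability, whereas binary evidence is #P-hard for some two-variable model. Van den Broeck and Darwiche [5] recovered tractability for evidence of bounded Boolean rank, and proposed to approximate other evidence by low-rank matrices. Kůla et al. [6] recovered it for evidence of bounded treewidth. These results identify evidence that is easy for all models. They do not say whether a *given* model has an evidence problem at all.

Two families of dichotomies come close to this question. The first concerns probabilistic databases. It covers unions of conjunctive queries [7, 8] and a restricted class of queries with negation [9], but not arbitrary quantifiers or latent predicates. The second concerns counting constraint satisfaction problems (#CSP), with unweighted [10, 11], nonnegative [12] and complex constraints [13]. There are variants for cardinalities given in the input [14], and for unweighted list partitions of a fully observed graph [15].

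Lifted inference differs from #CSP in two ways. First, any two objects interact, even when the evidence does not link them, so a gadget added in one place changes the weights everywhere. Second, each object carries a weight that is applied exactly once, and eliminating quantifiers makes some of these weights negative. A hard constraint language can then be hidden by cancellation.

Our *first main contribution* is a dichotomy that handles both differences (Theorem 5). It applies to all two-variable networks with rational weight factors under partial evidence, for any choice of observable predicates. It also permits fully observed relations, provided that hard formulas and quantifiers use them as guards. Binary #CSP with nonnegative rational weights is a special case. The proof replaces the global interaction by finitely many vectors of object weights, and then removes these weights with an invertible gadget. Both steps compute modulo small primes.

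Our *second main contribution* shows that domain-liftability alone does not imply a dichotomy. With constraints of the form $|P|=|Q|$, one fixed two-variable model has intermediate complexity under the Exponential Time Hypothesis (Theorem 9).

## 2 Encoding Evidence in Graphs

We first translate inference into a sum over the labelings of a graph. Throughout, reductions are polynomial-time Turing reductions.

### 2.1 Background

A *two-variable Markov logic network* (MLN) is a finite set of formulas in the variables $X,Y$, over unary and binary predicates. Equality and nested quantifiers are allowed. Constants and function symbols are not. Each formula is either *hard*, or *soft* with a positive rational *weight factor*. A world over $n\ge1$ objects has weight zero if it violates a grounding of a hard formula. Otherwise, each true grounding of a soft formula contributes its factor to the weight.

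Each predicate is declared *latent*, *open* or *closed*. *Evidence* $e$ is a consistent set of ground literals. It mentions no latent atoms, any subset of the open atoms, and all closed atoms. We write $Z(e)$ for the total weight of the worlds that satisfy $e$, so that $\Pr(e)=Z(e)/Z(\emptyset)$. The MLN and the declarations are fixed. The input is $e$ together with $n$ in unary.

Write all formulas with $\neg,\land,\lor,\exists$. The MLN is *guarded* if each occurrence of a closed atom with two distinct variables satisfies the following.

- If it lies under a quantifier, it is positive in the body of the innermost such quantifier.
- If it lies under no quantifier and its formula is hard, it is negative in that formula.

Thus a closed predicate $\operatorname{link}$ may be used as in $\exists Y(\operatorname{link}(X,Y)\land\psi)$ and $\forall Y(\operatorname{link}(X,Y)\Rightarrow\psi)$, and in any way in soft quantifier-free formulas. Open and latent predicates are unrestricted.

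**Example 1.** Take latent predicates $b,c$, an open predicate $a$, and the hard formula $a(X)\Leftrightarrow b(X)\oplus c(X)$. Add closed predicates and hard formulas such as
$$\operatorname{link}_{bc}(X,Y)\Rightarrow (b(X)\Leftrightarrow c(Y)),$$
and likewise for $bb$ and $cc$. Evidence is then a linear system over $\mathbb F_2$, so $Z(e)$ is easy at any Boolean rank.

Now add the soft formula $a(X)\land a(Y)$ with factor 2. Let the objects be the edges of a graph, and let $b,c$ give the sides of their endpoints in a cut. With $j$ further objects on which $a$ is observed true, $Z(e)=2^j\sum_k N_k2^{(k+j)^2}$, where $N_k$ counts cuts of size $k$. Interpolation recovers all $N_k$. A formula that mentions no binary predicate has made binary evidence #P-hard.

### 2.2 From Formulas to Matrices

We eliminate quantifiers as in [2]. First, a soft sentence $\psi$ is replaced by $U(X)\land\psi$, where hard formulas say that the new predicate $U$ holds of exactly one object. This multiplies $Z$ by $n$. Next, we repeatedly replace an innermost subformula $\exists Y\psi$ by a new atom $T(X)$, and add the hard formulas
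$$T(X)\lor\neg\psi,\qquad S(X)\lor\neg\psi,\qquad S(X)\lor T(X).$$
Each false atom of the new predicate $S$ gets weight $-1$, which cancels the worlds in which $T$ holds without a witness. All formulas are now quantifier-free. If the MLN was guarded, closed atoms with two distinct variables occur only negatively in hard formulas.

A *cell* is a truth assignment to the atoms about one object. Let $w_i\in\mathbb Q$ be the weight that cell $i$ receives from $S$ and from groundings on that object alone. Let $o$ be the evidence on the atoms that involve both of two distinct objects. For objects in cells $i,j$, let $A_o(i,j)\geq0$ be the weight of the groundings on this pair, summed over the completions of $o$. Then
$$Z(e)=\sum_\sigma\ \prod_v w_{\sigma_v}\prod_{u<v}A_{o(u,v)}(\sigma_u,\sigma_v),\tag{1}$$
where $\sigma$ gives each object a cell that agrees with $e$.

The *default* observation makes the closed atoms of the pair false and says nothing else. Its matrix $B$ is symmetric. By guardedness, $A_o(i,j)>0$ implies $B(i,j)>0$. We can therefore write $A_o(i,j)=B(i,j)R_o(i,j)$ with $R_o$ nonnegative and rational.

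### 2.3 From Matrices to Systems

A *system* consists of a finite set $D$ of values, partitioned into sorts, a finite set of nonnegative rational $D\times D$ matrices, and a function
$$\Phi(k)=\sum_\tau\gamma_\tau\prod_i w_{\tau,i}^{k_i}\,B_{\tau,ii}^{\binom{k_i}2}\prod_{i<j}B_{\tau,ij}^{k_ik_j}\qquad(k\in\mathbb N^D).\tag{2}$$
The sum is finite, all constants are rational, and $B_{\tau,ii}\neq0$.

An *instance* $I$ is a loopless directed multigraph, with a sort for each vertex and one of the matrices $R_\varepsilon$ on each edge $\varepsilon$. Define
$$P_I(y)=\sum_\sigma\ \prod_v y_{\sigma_v}\prod_{\varepsilon=uv}R_\varepsilon(\sigma_u,\sigma_v),$$
where $\sigma$ gives each vertex a value of its sort. This polynomial is homogeneous, and disjoint unions of instances give products of polynomials. Let $\varphi$ be the linear functional on $\mathbb Q[y]$ with $\varphi(y^k)=\Phi(k)$. The problem $Z_\Phi$ is to compute $\varphi(P_I)$ from $I$.

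Let $M$ be a multiple of 8 and of the numerators and denominators of all nonzero constants involved. Put $\Lambda=\mathbb Z[1/M]$, and call a prime $p\equiv1\pmod M$ *admissible*. By quadratic reciprocity, each nonzero constant is a nonzero square modulo such a prime.

**Lemma 1.** *For a guarded MLN, computing $Z(e)$ is equivalent to a finite collection of problems $Z_\Phi$. The same holds for computing $Z(e\land q)$, where $q$ is an additional input literal on any predicate.*

*Proof.* Call a cell $i$ *lonely* if $B(i,i)=0$. A nonzero term of (1) uses each lonely cell at most once. Let $Q$ be the set of objects in $q$, which is empty if there is no query. For $W\supseteq Q$, let $Z_W$ be the part of the sum in which no object outside $W$ has a lonely cell. By inclusion–exclusion, the full sum is
$$\sum_U\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}Z_{Q\cup U'},$$
where $U$ ranges over sets disjoint from $Q$ whose size is at most the number of cells.

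Up to renaming, there are finitely many patterns of evidence and query on such a set $W=Q\cup U'$. Each pattern gives a system, as follows.

- The sort of an object outside $W$ is the evidence on it and between it and $W$.
- A value is a sort together with a non-lonely cell, and the matrices are the $R_o$.
- The index $\tau$ ranges over cell assignments to $W$, and $\gamma_\tau$ is the weight inside $W$.
- The weight $w_{\tau,i}$ includes the unary evidence and the factors between the object and $W$. The matrix $B_\tau$ is given by $B$.

Then $Z_W=\varphi(P_I)$ for an instance with one edge per pair. This is one direction.

Conversely, let $I$ be any instance of such a system, and let $p$ be admissible and larger than its number of edges. Replace each vertex $v$ by objects $(v,a)$, $a\in\mathbb Z_p$, of the same sort. Put the observation of the $j$-th edge between $u$ and $v$ on all pairs $(u,a),(v,a+j)$. Give the default observation to all other pairs outside $W$.

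Shifting the second coordinate preserves the terms of (1). Modulo $p$, only the assignments fixed by the shift remain, and these are constant on the copies of each vertex. The copies of one vertex contribute $B(i,i)^{p(p-1)/2}$ among themselves. This is $0$ for a lonely cell and $1$ modulo $p$ otherwise. Every other factor that involves a copy is raised to the power $p$ or $p^2$, which does not change it modulo $p$. We thus obtain $\varphi(P_I)\bmod p$.

The number $\varphi(P_I)$ has polynomial bit length, and a known power of $M$ clears its denominator. Chinese remaindering over admissible primes of polynomial size recovers it. ∎

## 3 Replacing Counts by Weights

The function $\Phi$ couples all vertices. We now replace it by evaluations $P_I(\lambda)$, in which each vertex simply has a weight. The weights may be transcendental. In Example 1, for instance, one needs an indeterminate that records the size of the cut.

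We represent a finitely generated field $K$ as a finite extension of a rational function field over $\mathbb Q$, with coefficients in lowest terms. For fixed $K$, arithmetic takes polynomial time. The size of a polynomial expression in fixed elements of $K$ is polynomial in its degree and in the bit length of its coefficients.

**Lemma 2.** *Every system has finitely many* essential points *$\lambda\in K^D$, each over its own field $K=\mathbb Q(\lambda)$, with the following properties.*

**(a)** *If $P_I(\lambda)$ is computable in polynomial time for every essential point, then so is $Z_\Phi$.*

**(b)** *For each essential point there is an integer $c$ such that the following holds. Fix a finite set $S\subset K^\times$. For every large admissible $p$, an algorithm with oracle $Z_\Phi$ finds a homomorphism $\rho:O\to\mathbb F_{p^c}$, where $O\subset K$ is a ring containing $\Lambda[\lambda]$, $S$ and $S^{-1}$. It then computes $\rho(P_I(\lambda))$ for any $I$. Its running time is polynomial in $p$ and $|I|$.*

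*Proof.* **Profiles.** Let $\mathcal I\subset\Lambda[y,y']$ be the ideal generated by all differences $P_I(y)-P_I(y')$. By Hilbert's basis theorem, finitely many instances $J_1,\dots,J_s$ suffice to generate it. Define the ring
$$\mathcal A=\{f\in\Lambda[y]: f(y)-f(y')\in\mathcal I\}.$$
It contains all $P_I$. The *profile* of a point is the tuple of values of $P_{J_1},\dots,P_{J_s}$ at that point. In any field in which $M$ is invertible, the value of $f\in\mathcal A$ at a point depends only on its profile $a$. We write $f(a)$ for this value.

Let $p$ be admissible. By (2), adding $p-1$ to a positive coordinate of $k$ does not change $\Phi(k)$ modulo $p$. So $\varphi\bmod p$ vanishes on the ideal generated by the $y_i^p-y_i$. It is therefore a linear combination of evaluations at points of $\mathbb F_p^D$. For $a\in\{0,\dots,p-1\}^s$, put
$$\delta_a=\prod_t\bigl(1-(P_{J_t}-a_t)^{p-1}\bigr)\in\mathcal A.$$
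On $\mathbb F_p^D$ this is the indicator of profile $a$. Call $a$ *live* if $\varphi(\delta_a)\not\equiv0\pmod p$. A live $a$ is the profile of a point of $\mathbb F_p^D$. For $f\in\mathcal A$ and live $a$, we have
$$\varphi(f\delta_a)\equiv\varphi(\delta_a)f(a),\qquad \varphi(f)\equiv\sum_{a'\text{ live}}\varphi(\delta_{a'})f(a')\pmod p.\tag{3}$$

Let $\mathfrak a=\{f\in\mathcal A:\varphi(fg)=0\text{ for all }g\in\mathcal A\}$. By (3), an element of $\mathfrak a$ vanishes at every live profile, for every admissible $p$. An element of $\mathcal A\setminus\mathfrak a$ is nonzero at some live profile, for every large admissible $p$.

**The essential points.** Consider the minimal primes of $\mathbb Q[y]$ over the ideal generated by $\mathfrak a$. If $f\in\mathcal A$ lies in all of them, a nonzero integer multiple of a power of $f$ lies in $\mathfrak a\Lambda[y]$. Then $f$ vanishes at all live profiles for large $p$, and so $f\in\mathfrak a$. We can hence choose an irredundant subfamily with
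$$\mathcal A\cap\mathfrak p_1\cap\dots\cap\mathfrak p_l=\mathfrak a.$$
The $j$-th essential point is the image of $y$ in the fraction field of $\mathbb Q[y]/\mathfrak p_j$.

**Proof of (a).** Let $I$ have $n$ vertices. We look for a homogeneous $f\in\mathbb Q[y]$ of degree $n$ that agrees with $P_I$ at all essential points and satisfies $f(y)-f(y')\in\mathbb Q\mathcal I$. The generators of $\mathcal I$ are homogeneous and the number of variables is fixed. So this is a rational linear system of polynomial size, whose unknowns are the coefficients of $f$ and of the multipliers of the generators. It is solvable, since $P_I$ is a solution. For any solution, a nonzero integer multiple of $f-P_I$ lies in $\mathfrak a$. We output $\varphi(f)=\varphi(P_I)$.

**Proof of (b).** Let $\lambda$ be the $j$-th point, and let $\bar{\mathcal A}$ be the image of $\mathcal A$ in $\Lambda[\lambda]$. By irredundancy, some $b\in\mathcal A\setminus\mathfrak p_j$ lies in all the other chosen primes. Take any $g\in\mathcal A\setminus\mathfrak p_j$. Then $bg\notin\mathfrak a$, so for every large admissible $p$ there is a live $a$ with $b(a)g(a)\ne0$. If $f\in\mathcal A\cap\mathfrak p_j$, then $bf\in\mathfrak a$, which forces $f(a)=0$. We have shown the following.

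> (∗) Fix a nonzero element of $\bar{\mathcal A}$. For every large admissible $p$, evaluation at some live profile is a homomorphism $\bar{\mathcal A}\to\mathbb F_p$ that does not kill this element.

By Noether normalization over a domain, there is a nonzero $g\in\bar{\mathcal A}$ such that $\Lambda[\lambda,1/g]$ is a finite module over a polynomial subring $\bar{\mathcal A}[1/g][t_1,\dots,t_d]$. Say it has $c_0$ generators, and put $c=c_0!$.

Given $S$, choose a nonzero $h\in\Lambda[\lambda]$ such that $O=\Lambda[\lambda,1/h]$ contains $S$ and $S^{-1}$. The constant term of an integral equation of least degree for $h$ is a nonzero polynomial $h_0(t)$, and $h$ divides it. Apply (∗) so that $g$ and one coefficient of $h_0$ stay nonzero. For large $p$, we can then choose $t\in\mathbb F_p^d$ with $h_0(t)\neq0$. By lying over, the homomorphism extends to $\Lambda[\lambda,1/g]$, with values in a field of degree at most $c_0$ over $\mathbb F_p$. It does not kill $h$.

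Thus some point of $\mathbb F_{p^c}^D$ satisfies the finitely many generators of $\mathfrak p_j\cap\Lambda[y]$, has $h\ne0$, and has a live profile $a$. We find such a point by exhaustive search, and let $\rho$ be evaluation at it. By (3),
$$\rho(P_I(\lambda))=\varphi(P_I\delta_a)/\varphi(\delta_a)\bmod p.$$
Expanding $\delta_a$ turns each of these two values into at most $p^s$ oracle calls, on disjoint unions with copies of the $J_t$. ∎

## 4 Removing the Weights

Fix an essential point $\lambda\in K^D$. Its coordinates can cancel, so we first remove the values that do not matter. We then show that the remaining values behave like ordinary unweighted variables.

### 4.1 Reduced Instances

Give each vertex $v$ of an instance a list $L_v$, initially all values of its sort, and weights $\lambda_v(i)=\lambda_i$. The *row* of $i\in L_v$ on an incident edge is the vector of matrix entries obtained as the other end runs through its list. Two steps preserve the total weight $P_I(\lambda)$.

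- *Merge $i$ into $j$.* If $i$ and $j$ have equal rows on every edge at $v$, add $\lambda_v(i)$ to $\lambda_v(j)$ and remove $i$.
- *Delete $i$.* If $\lambda_v(i)=0$, or some row of $i$ is zero, remove $i$.

Apply steps until none is possible. If a list becomes empty, then $P_I(\lambda)=0$. Otherwise we call the instance, together with its sequence of steps, *reduced*. From now on, lists and weights are the final ones.

Two values of $L_v$ are in the same *class* if their rows are proportional on each edge at $v$. The *type* of $v$ consists of its sort, the sequence of steps taken at $v$, and its partition into classes. There are finitely many types, and the type determines $L_v$ and $\lambda_v$.

Choose a representative in each class. Let $\alpha_{\varepsilon,i}>0$ be the ratio of the row of $i$ on $\varepsilon$ to the row of its representative. Summing within classes gives $P_I(\lambda)=\sum_xW_I(x)$, where $x$ assigns a class to each vertex and
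$$W_I(x)=\prod_vf_v(x_v)\prod_{\varepsilon=uv}R_\varepsilon(x_u,x_v),\qquad f_v(C)=\sum_{i\in C}\lambda_v(i)\prod_{\varepsilon\ni v}\alpha_{\varepsilon,i}.\tag{4}$$
Here $R_\varepsilon$ is evaluated at representatives.

A *variable* of a given type ranges over the classes of that type. For a function $F$ and $a\in\mathbb Z$, let $F^{(a)}$ raise each nonzero value to the power $a$ and keep the zeros. In particular, $F^{(0)}$ is the indicator of the support.

Let $\mathcal C_\lambda$ be the smallest family of functions that contains $W_I$, $f_v^{(0)}$ and $R_\varepsilon^{(0)}$ for all reduced instances, and is closed under three operations:

- products, including the empty product, where variables of equal type may be shared or repeated and unused variables may be added;
- summing out a variable;
- the powers $F\mapsto F^{(a)}$.

### 4.2 An Invertible Gadget

To simulate $\mathcal C_\lambda$, we must be able to force two vertices into the same class. A *cover* of a reduced instance $I$ is an instance $J$ with a map to $I$ that preserves sorts, directions and matrices. At each vertex of $J$, every edge at its image must have at least one lift. Vertices of $J$ inherit their lists, weights and types.

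Suppose that $v$ has classes $C_1,\dots,C_m$, and that $x\ne x'$ lie above $v$ in $J$. Let $H(i,i')$ be the total weight of $J$ with $x,x'$ fixed to $i,i'$, omitting the weights of these two vertices. Proportionality gives
$$H(i,i')=\alpha_i\,\bar H(C,C')\,\alpha'_{i'}\qquad(i\in C,\ i'\in C'),$$
where $\alpha_i$ and $\alpha'_{i'}$ are products of the row ratios. Put
$$f(C)=\sum_{i\in C}\lambda_v(i)\alpha_i\alpha'_i,\qquad T=\bar H\operatorname{diag}(f).$$

**Lemma 3.** *For every vertex $v$ of a reduced instance, some cover has $\det T\ne0$.*

An argument of Lovász [16], extended to arbitrary weights in [17], shows that *linear combinations* of gadgets are expressive. We need a single gadget, so we apply that argument in a tensor power, where the determinant becomes linear.

*Proof.* Give each vertex $u$ the list $L_u^m$, with weights and matrix entries multiplied over the coordinates. Let $H^\otimes$ be the resulting version of $H$. Then
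$$\det T=\sum_{\mathbf i\in C_1\times\dots\times C_m}\lambda_v(\mathbf i)\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,H^\otimes(\mathbf i,\pi\mathbf i),\tag{5}$$
where $\pi$ permutes coordinates.

Call two tuples at $u$ *twins* if they have equal rows on every edge at $u$. All rows are nonzero, so twins lie in the same product of classes. A *state* is a maximal set of twins whose total weight is nonzero.

Every product of classes contains a state. Indeed, within a class the positive vectors $(\alpha_{\varepsilon,i})_\varepsilon$ are distinct, since no merge is possible. Their lexicographic order is compatible with coordinatewise multiplication. The tuple of largest elements therefore has no other twin, and its weight is nonzero.

On a given edge, every column is thus a positive multiple of the column of a state. This has two consequences.

1. On each incident edge, each state has a nonzero entry against some state.
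2. Two tuples with equal entries against all states, on all incident edges, are twins.

Build $J_0$ with a vertex $(u,s)$ for each state $s$ at each $u$, and call $s$ its *intended* state. Let $x=(v,s_0)$, where $s_0$ lies in $C_1\times\dots\times C_m$. Add a vertex $x'$ above $v$, also with intended state $s_0$. Among all possible lifts of edges of $I$, include those whose entry at the intended states is nonzero. By (1.), $J_0$ is a cover, and it remains one when further lifts are added.

Suppose that (5) vanishes for all these covers. Adding lifts multiplies each term by an arbitrary monomial in the entries on the possible lifts. These entries take finitely many values. By polynomial interpolation, (5) for $J_0$ still vanishes when it is restricted to *faithful* assignments, in which every possible lift has its intended entry.

Sum over twins at all vertices other than $x,x'$, so that only states remain there. By (2.), vertices above $u$ with different intended states differ in some intended entry, so a faithful assignment cannot give them twins. It therefore permutes the states above each $u\neq v$. By (2.) again, the tuples $\mathbf i$ at $x$ and $\pi\mathbf i$ at $x'$ are then twins. They lie in the same product of classes, so $\pi$ is the identity.

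We can now also sum over twins at $x$, and the assignment permutes the states above $v$ as well. Every remaining term equals the product of the weights of all states and the intended entries of $J_0$. This number is nonzero, and the intended assignment supplies at least one term. Since $K$ has characteristic zero, the sum is nonzero, a contradiction. ∎

### 4.3 Simulating Constraints

**Lemma 4.** *For each $F\in\mathcal C_\lambda$ there is a finite set $S\subset K^\times$ with the following property. Let $\rho:O\to\mathbb F$ be as in Lemma 2(b), with $p$ large. Given a product of copies of $F$, one can construct an instance $I'$ such that $\rho(P_{I'}(\lambda))$ is the image under $\rho$ of the sum of this product over all its variables. The time is polynomial in $|\mathbb F|$ and the size of the product.*

*Proof.* The function $F$ is derived from finitely many generators and involves finitely many types. For each type, fix a cover from Lemma 3. Let $S$ contain the determinants $\det T$, and the nonzero values of all functions in the derivation and of the underlying $f_v$. Put $r=|\mathbb F|-1$.

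**Gluing.** We will join pieces of different reduced instances, and must keep their steps legal. A *timing* of a vertex assigns increasing real times to the steps of its type. We build instances whose vertices carry types and timings, subject to two rules.

- Every edge is a copy of an edge in some reduced instance. Its ends have the same types as there, and their steps are interleaved in the same order.
- Every vertex carries, in this sense, copies of all edges at some vertex of its type in a reduced instance.

All steps can then be executed in order of time. A merge is legal on each incident edge by the first rule. A deletion keeps its zero weight because the type determines the weights, or its zero row by the second rule. Simultaneous steps occur only at nonadjacent vertices, and so they commute. We may therefore compute with the final lists and weights.

A *gadget* is a piece of such an instance with some vertices marked as terminals. Its value, taken in $\mathbb F$, sums over the other vertices and omits the weights of the terminals.

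**Wires.** Chain $\ell=|\mathrm{GL}_m(\mathbb F)|$ copies of the cover for a type, identifying $x'$ in one copy with $x$ in the next. Since $T^\ell$ is the identity over $\mathbb F$, the chain has value
$$\alpha_i\alpha'_{i'}f(C)^{-1}\,[C=C']\qquad(i\in C,\ i'\in C').$$
Hence $r$ parallel chains have value $[C=C']$. We call this gadget a *wire*.

The ends of a wire can have any two timings. Within one copy of the cover, let the timings of $x$ and $x'$ differ in the time of one step. We can time the underlying reduced instance, in its original order, so that $v$ has the timing of $x$ and no other step falls in the closed interval between these two times. Both $x$ and $x'$ then obey the rules. Any two timings are joined by at most $2|D|\le\ell$ such changes: move the steps far into the future, last step first, and then to their targets, first step first.

**Variables.** Identify the two ends of one chain. The resulting vertex has total weight $\sum_{i\in C}\lambda_v(i)\alpha_i\alpha'_i/f(C)=1$ on each class $C$. It acts as an unweighted variable towards any gadget whose value depends only on classes. It also satisfies the second rule.

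**Generators.** For $W_I$, take a copy of $I$ and wire each vertex to a terminal. For $R^{(0)}_\varepsilon$, take two variables timed like the ends of $\varepsilon$, join them by $r$ copies of $\varepsilon$, and wire them to terminals.

For $f_v^{(0)}$, take one variable for each edge at $v$, typed and timed like the other end of that edge. Take $r$ copies of $v$, join each to these variables by one copy of each edge, and wire them all to one terminal. The value is $f_v^{(0)}$ times a product of integers between 1 and $|D|$. Taking $r$ parallel copies removes this product.

**Operations.** Because of the wires, all terminals of a type can have the same timing, and no two terminals are adjacent. Products are formed by identifying terminals. A sum is formed by turning a terminal into a variable. The power $F^{(a)}$ is formed by $a'$ parallel copies, where $1\le a'\le r$ and $a'\equiv a\pmod r$. The derivation of $F$ is fixed, so its gadget has size polynomial in $|\mathbb F|$. Finally, form the given product and turn all terminals into variables. ∎

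## 5 Complexity of Evidence

We can now state the criterion. Splitting the variables of $F\in\mathcal C_\lambda$ into two groups gives a matrix $F(x,z)$. Call $\lambda$ *flat* if every such matrix satisfies two conditions.

- Its support is *rectangular*: any two rows have equal or disjoint supports.
- Every *cross ratio* $\dfrac{F(x,z)F(x',z')}{F(x,z')F(x',z)}$ of four nonzero entries is a root of unity.

**Theorem 5.** *Fix a guarded two-variable MLN with rational weight factors. If all essential points of all systems from Lemma 1 are flat, then $Z(e)$ is computable in polynomial time. Otherwise it is #P-hard. The same statement holds for $Z(e\land q)$, with its own systems.*

*Consequently, computing $\Pr(e)$ is either polynomial or #P-hard. If there are no closed predicates, the same is true of computing $\Pr(q\mid e)$.*

The first part follows from Lemmas 1 and 2(a), together with Lemmas 6 and 8 below. For the second part, recall that $Z(\emptyset)$ is computable in polynomial time [2]. Without closed predicates, every subset of the evidence is again evidence. The chain rule, stopped at the first zero, then recovers $Z(e\land q)$ from conditional probabilities. Conversely, $Z(e\land q)$ and $Z(e\land\neg q)$ determine $\Pr(q\mid e)$ or show that it is undefined.

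Both lemmas use the cross-ratio function
$$X_F(x,x',z,z')=F(x,z)\,F(x',z')\,F^{(-1)}(x,z')\,F^{(-1)}(x',z)\ \in\mathcal C_\lambda.$$

### 5.1 The Flat Case

A *Mal'tsev operation* satisfies $\mu(a,b,b)=\mu(b,b,a)=a$. A *fork* of a relation is a triple $(t,a,b)$, possibly with $a=b$, such that two of its tuples agree before position $t$ and have $a,b$ at position $t$. A *frame* is a subset with the same forks and at most two tuples per fork.

We use the following results of Bulatov and Dalmau [18]; see also [11]. For a relation preserved by a given Mal'tsev operation, a frame generates the relation under that operation and allows membership tests in polynomial time. A frame for its intersection with an explicitly listed, preserved constraint can also be computed in polynomial time. These facts apply to several types at once, by taking the disjoint union of their domains.

**Lemma 6.** *If $\lambda$ is flat, then $P_I(\lambda)$ is computable in polynomial time.*

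The elimination scheme in the proof follows Cai and Chen [13].

*Proof.* We first find Mal'tsev operations, one per type, that together preserve the support of every function in $\mathcal C_\lambda$. View a family of ternary operations as an assignment to variables indexed by triples of classes of equal type. There are finitely many families. Those that preserve all supports therefore form the support of a finite product of functions $F^{(0)}$.

Sum out all variables except those indexed by $(a,b,b)$, which give the rows, and those indexed by $(b,b,a)$ with $a\ne b$, which give the columns. The three projections give nonzero entries. The first two share a column and the last two share a row. By rectangularity, some preserving family $\mu$ has the row of the first projection and the column of the third. This family is Mal'tsev, and we build it into the algorithm.

Next, $\mu$ preserves proportionality of rows. For a matrix $F\in\mathcal C_\lambda$, put $G(x,x')=\sum_{z,z'}X_F(x,x',z,z')$, and embed $K$ in $\mathbb C$. Suppose that rows $x,x'$ have the same support, of size $s>0$. Their entrywise quotient is a multiple of a vector $(\omega_z)$ of roots of unity, and
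$$G(x,x')=G(x',x)=\Bigl|\sum_z\omega_z\Bigr|^2,\qquad G(x,x)=G(x',x')=s^2.$$
If $G(x,x')\ne0$, the positive cross ratio $G(x,x')^2/s^4$ must equal 1, so $\omega$ is constant. The support of $G$ thus consists exactly of the pairs of proportional nonzero rows, and $\mu$ preserves this relation.

Moreover, non-proportional rows with equal support become orthogonal after division by one fixed row with that support. So there are at most as many proportionality classes as columns. We call them *row groups*.

Now reduce the input $I$, and return 0 if a list becomes empty. Put $F_n=W_I$ and $F_{t-1}(x)=\sum_zF_t(x,z)$, so that $F_0=P_I(\lambda)$. For $t=n,\dots,0$, we maintain a frame for the support of $F_t$ and a procedure that evaluates $F_t$. For $t=n$ both come from (4), whose support is defined by preserved unary and binary constraints.

To pass from $t$ to $t-1$, delete the last coordinate of the frame. This gives a frame for the set of nonzero rows. Evaluate these rows, keep one from each row group, and apply $\mu$ to the kept rows until no new group appears. Since the frame generates all nonzero rows, we find representatives of all groups, of which there are at most $|D|$. We also find the Mal'tsev operation that $\mu$ induces on them.

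Append the group of each row as a new last coordinate. The extended frame and representatives witness all forks of this new relation. By constraining its last coordinate, we obtain a frame for each group.

For a group $g$ with representative $x_g$, choose $z_g$ with $F_t(x_g,z_g)\neq0$. Then
$$F_{t-1}(x)=\kappa_gF_t(x,z_g)\quad(x\in g),\qquad \kappa_g=\frac{\sum_zF_t(x_g,z)}{F_t(x_g,z_g)}.$$
So $F_{t-1}$ is evaluated by membership tests and at most one call to $F_t$. Its support is the union of the groups with $\kappa_g\neq0$. This union is preserved by $\mu$, so one more constraint on the last coordinate gives its frame.

Each value of each $F_t$ is a polynomial of degree $n$ in $\lambda$, with coefficients of polynomial bit length. Each $\kappa_g$ is a quotient of two such values. All arithmetic therefore takes polynomial time. ∎

### 5.2 The Non-Flat Case

For a symmetric matrix $G$ and a graph $\Gamma$, let $Z_G(\Gamma)=\sum_\sigma\prod_{uv\in E(\Gamma)}G(\sigma_u,\sigma_v)$. By the theorem of Bulatov and Grohe [19], $Z_G$ is #P-hard if $G$ is a symmetric nonnegative integer matrix with
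$$0<G(x,x')^2<G(x,x)\,G(x',x')\quad\text{for some }x,x'.\tag{6}$$

In a finite field every nonzero element is a root of unity. We need primes for which a bad cross ratio at least keeps a large order.

**Lemma 7.** *For all $c,M'\geq1$ there are $N_0$ and $\delta>0$ such that, for large $L$, at least $\sqrt L$ primes $p\in(L,2L]$ have the following two properties. First, $p\equiv1\pmod{M'}$. Second, the part of $p^c-1$ composed of primes below $L^\delta$ divides $N_0$.*

*Proof.* Enlarge $M'$ to a multiple of $4(c+1)!$, and take $p\equiv1+M'\pmod{M'^2}$. For a prime $\ell\mid M'$, lifting the exponent shows that $p^c-1$ and $N_0=cM'$ have the same $\ell$-adic valuation. For any other prime $\ell$, the condition $\ell\mid p^c-1$ selects $\gcd(c,\ell-1)\le c<\ell-1$ reduced residue classes. Sift out these classes for $\ell<L^\delta$. This sieve has dimension at most $c$, and level of distribution $L^{1/3}$ by the Bombieri–Vinogradov theorem. For small $\delta$, the fundamental lemma of sieve theory [20] leaves $\Omega(L/\log^{c+1}L)$ primes. ∎

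**Lemma 8.** *If some essential point is not flat, then $Z_\Phi$ is #P-hard.*

*Proof.* Let $F\in\mathcal C_\lambda$ violate flatness. If its support is not rectangular, then
$$G(x,x')=\sum_zF^{(0)}(x,z)F^{(0)}(x',z)$$
lies in $\mathcal C_\lambda$ and satisfies (6), by the Cauchy–Schwarz inequality. Lemmas 2(b) and 4 compute $Z_G$ modulo every large admissible prime, and Chinese remaindering finishes the proof.

Assume then that the support is rectangular. Let $\xi_1,\dots,\xi_k$ be the nonzero values of $X_F$, where $\xi_1$ is not a root of unity. Fix a prime $N$ larger than the number of columns of $F$. Apply Lemma 7 with $M'=MN$ and the integer $c$ of Lemma 2(b), which does not depend on $S$. Add $\xi_1^{N_0}-1$ to the set $S$ that Lemma 4 gives for $X_F$.

**Passing to roots of unity.** Let $n\geq2$ be a bound on the number of constraints we will use. Take a prime from Lemma 7 with $L^\delta>(2n)^k$, and find $\rho$. The order of $\rho(\xi_1)$ divides $p^c-1$ but not $N_0$, so it exceeds $(2n)^k$.

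Call $u\in\mathbb Z^k$ a *short relation* if $\|u\|_1\le2n$ and $\prod_j\rho(\xi_j)^{u_j}=1$. If $k$ short relations were independent, they would span a lattice of index at most $(2n)^k$, and this index would bound the order of $\rho(\xi_1)$. So we can compute a primitive integer vector $E$ orthogonal to all short relations. Let $\zeta$ be a primitive complex $N$-th root of unity. Obtain $\tilde X$ from $X_F$ by replacing each $\xi_j$ by $\zeta^{E_j}$.

**A hard matrix.** The identities
$$X_F(x,x',z,z')\,X_F(x,x',z',z'')=X_F(x,x',z,z''),\qquad X_F(x,x,z,z')=1$$
among nonzero values are short relations, so $\tilde X$ inherits them. For rows with a common support of size $s>0$, we thus have $\tilde X(x,x',z,z')=\omega_z/\omega_{z'}$ for some $N$-th roots of unity $\omega_z$. Define
$$G(x,x')=\prod_{b=1}^{N-1}\sum_{z,z'}\tilde X(x,x',z,z')^b.$$
This matrix is symmetric. On rows with a common support it equals $\prod_b|\sum_z\omega_z^b|^2$, and elsewhere it is zero. Its entries are norms of algebraic integers, and hence integers.

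A nonempty sum of fewer than $N$ roots of unity of order dividing the prime $N$ is nonzero. So on rows with a common support, $0<G(x,x')\le s^{2(N-1)}$, with equality exactly when $\omega$ is constant. Equality holds for $x=x'$. It fails for some pair, because $E\not\equiv0\pmod N$. Thus $G$ satisfies (6).

**Computing it modulo $p$.** We can write $Z_G(\Gamma)$ as the sum of a product of $|E(\Gamma)|N(N-1)/2$ copies of $\tilde X$. Suppose that this number is at most $n$. In the same product with $X_F$ in place of $\tilde X$, let $n_a$ count the nonzero terms in which each $\xi_j$ occurs $a_j$ times. Then
$$Z_G(\Gamma)=\sum_an_a\zeta^{E\cdot a}.$$
Repeating every factor $t\ge1$ times, Lemmas 2(b) and 4 give $\sum_an_a\beta_a^t$, where $\beta_a=\prod_j\rho(\xi_j)^{a_j}$. There are polynomially many $a$. A Vandermonde system yields, modulo $p$, the sum of the $n_a$ for each value of $\beta_a$. If $\beta_a=\beta_{a'}$, then $a-a'$ is a short relation, so $E\cdot a=E\cdot a'$. Mapping $\zeta$ to a primitive $N$-th root of unity in $\mathbb F_p$ gives $Z_G(\Gamma)\bmod p$.

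**Combining primes.** The matrix $G$ depends on $p$ and $n$, but only through $E\bmod N$. So it belongs to a fixed finite set of #P-hard matrices. Fix a reduction from #SAT to each of them. For a given formula, choose a polynomial bound $n$ that covers the queries of all these reductions, including their numbers of vertices. The answers to these queries have $O(n)$ bits. For a large enough $L$ polynomial in $n$, one matrix arises from sufficiently many primes of Lemma 7 to recover all its answers by Chinese remaindering. We find that matrix and run its reduction. ∎

This completes the proof of Theorem 5.

## 6 Cardinality Constraints

Two-variable models remain domain-liftable when one constrains the numbers of true atoms of their predicates [21]. One might expect the dichotomy to survive this extension. It does not, assuming the Exponential Time Hypothesis (ETH). We use the consequence of ETH that 3-colorability of $m$-vertex graphs cannot be decided in time $2^{o(m)}$ [22].

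**Theorem 9.** *There is a two-variable model with hard formulas, constraints $|P|=|Q|$, and no closed predicates, for which $Z(e)$ is computable in time $n^{O(\log^2n)}$. Under ETH, this problem is neither polynomial nor #P-hard.*

*Proof.* Represent natural numbers by the sizes of latent unary predicates. The constant 1 is expressible with equality, and sums by disjoint unions. A product is expressed by $P(X,Y)\Leftrightarrow U(X)\land V(Y)$ together with $|P|=|W|$. We can thus require numbers $a\ge2$, $z\geq1$, $x$ and $y$ with
$$x^2+y^2=a^2y^2+1,\qquad y=(a-1)z.$$
This is a Pell equation, used as in work on Hilbert's tenth problem [23]. Its $j$-th positive solution satisfies
$$y_j\equiv j\pmod{a-1},\qquad y_j\ge(2a-1)^{j-1},\qquad x_j\le(2a)^j.$$
Our constraints force $j\ge a-1$, so every model has $a=O(\log n)$. Conversely, taking $j=a-1$ shows that they are satisfiable for a given $a$ whenever $n\ge(2a)^{2a}$.

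Add open predicates $\operatorname{in}(X)$ and $\operatorname{edge}(X,Y)$, and require $|\operatorname{in}|=a^2$. Add three latent colors. Hard formulas say that objects in $\operatorname{in}$ have exactly one color, that other objects have none, and that the ends of an edge share no color.

To compute $Z(e)$, enumerate the $n^{O(\log^2n)}$ choices of $\operatorname{in}$ and of its coloring. For each choice, the edge atoms are independent and easily counted. The number of interpretations of the arithmetic predicates depends only on $n$ and $|\operatorname{in}|$, and is computable in polynomial time [21]. If the problem were #P-hard, SAT would take quasi-polynomial time, contrary to ETH.

Finally, pad a given graph to $a^2$ vertices, take $n=(2a)^{2a}=2^{o(a^2)}$, and describe the graph by evidence. Then $Z(e)>0$ exactly when the graph is 3-colorable. A polynomial algorithm would therefore also contradict ETH. ∎

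## 7 Conclusions

Boolean rank and treewidth identify evidence that every two-variable model can handle. We have characterized the guarded two-variable models with rational weight factors that can handle all evidence, and shown that the probability of evidence is #P-hard for the others. Under ETH, equalities between cardinalities already destroy this dichotomy.

Three questions remain open.

- Flatness refers to infinitely many functions, and we have not shown that it is decidable from the MLN.
- We have not classified unguarded closed predicates, for which there may be no default observation that permits everything the other observations permit.
- With closed predicates, our hardness result concerns the probability of evidence. A conditional probability can be easier, because a hard factor can cancel in the quotient.
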